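# A $\log M\,\log\log M$ Law for One Sweep of the Space-Time Particle Filter in Product Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The space-time particle filter of Beskos, Crisan, Jasra, Kamatani and Zhou sweeps through the $d$ coordinates of the state and resamples $M$ local particles after each one. Every resampling also selects among the state vectors inherited from the previous time. We ask how much this selection achieves, and at which coordinates. We answer both questions for one time-step in a product of scalar hidden Markov models. We assume data that are i.i.d. across coordinates, locally optimal proposals, bounded non-degenerate log-weights, and exact independent samples as input. Let $M\to\infty$ with $\log M=o(d)$. If $d\ge(\log M)^2$, the expected log-likelihood estimate of a local filter exceeds that of a single particle by
$$(1+o(1))\,\frac{\log M\,\log\log M}{1-\log 2},$$
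with a constant that does not depend on the model. For a fixed number of local filters, the coordinates near position $u\log M$ receive, in an averaged total variation sense, a Bayes update whose weight is raised to a power $\vartheta(u)<1$. We determine this power. It starts at the Chernoff point between filter and smoother and decays like $1/u$.

## 1 Introduction

A state-space model couples a hidden Markov chain $\{X_k\}_{k\ge0}$ in $\mathbb R^d$, started at a known point $x_0$, with observations $\{Y_k\}_{k\ge1}$. Write $f$ for the transition density and $g$ for the observation density. At time $n$ one wants the filter, which is the law of $X_n$ given $y_{1:n}$, and the normalizing constant $p(y_n|y_{1:n-1})$.

Standard particle filters typically need a number of samples that is exponential in $d$ [2], even with the optimal proposal [10]. The block filter of [9] avoids this cost, but has a bias that varies with the position of a coordinate. The space-time particle filter (STPF) of [1] is a consistent alternative. It runs $N$ local filters, called islands as in [11]. Each has $M$ particles and builds the new state one coordinate at a time, resampling as it goes.

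Stability of the STPF with $M$ of order $d$ is established in [1] for two models. In the first the new state inherits nothing from the old one, and in the second it inherits a single coordinate. For general models those authors anticipate extra degeneracy among the inherited vectors, and conjecture that the cost stays polynomial. Later work gives reason for doubt: in product models, the related fully adapted and nested filters have asymptotic variance exponential in $d$ [7, Proposition 3]. That result, however, lets the number of particles tend to infinity first, while [2, 4, 10] treat a single reweighting. None of them describes what a sweep does to a sample of realistic size.

The sweep tests the inherited vectors one coordinate at a time and discards some of them after every test. *Where along the sweep is their diversity spent, and what does it buy?* A natural guess is that the first $\mathcal O(\log M)$ coordinates are filtered correctly and the rest are not, for a gain in log-likelihood of order $\log M$. We show that both parts of this guess are wrong.

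Our setting is one time-step in a product model, with data i.i.d. across coordinates, locally optimal proposals, bounded non-degenerate log-weights and exact input. With $N$ fixed, $M\to\infty$ and $\log M=o(d)$, we prove the following.

1. The expected gain of a local filter over a single particle is asymptotic to
$$\frac{\log M}{1-\log2}\,\log\min\Big\{\frac d{\log M},\,\log M\Big\}.$$
2. On the scale $\log M$, the bias of the filter has a deterministic profile along the sweep. Even the first coordinates receive only part of the Bayes correction.
3. If $M$ is at most polynomial in $d$, one island takes all the global weight.

The proofs view the descendants of the $M$ input vectors as random walks that die when they fall about $\log M$ behind the leader. The closest process we know of is the $L$-branching Brownian motion of [3], whose speed was found by Pain [8]. There, branching replenishes the population. The proof of [8, Proposition 3.2] reduces a very large population of size $k$ to bounded size in $\mathcal O(\log\log k)$ rounds. The same mechanism lies behind our iterated logarithm, and Appendix D uses a related argument. Without intermediate resampling our system would be a random energy model [6]. Fractional moments and exponential tilting, which we use in Appendix B, are standard in both subjects. The new step is a renewal equation for the Legendre transform of the running log-likelihood estimate. It yields the constant and the profile, which to our knowledge have not appeared before.

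Section 2 sets out the model and the algorithm. Section 3 contains the results, Section 4 works through an example, and Section 5 lists open problems. The longer proofs are in the appendices.

## 2 The Space-Time Particle Filter

### 2.1 The Model

Fix a time $n\ge2$.

**(A1)** The coordinates of $x_0$ are equal, and
$$g(x_k,y_k)f(x_{k-1},x_k)=\prod_{j=1}^d g_0(x_k(j),y_k(j))\,f_0(x_{k-1}(j),x_k(j))$$
for a fixed scalar model $(f_0,g_0)$. The strings $y_{1:n}(j)$, $j\ge1$, are i.i.d. with a fixed law.

The law of the data is arbitrary. For instance, they may be generated by the model, or be the same at every coordinate. Let $\pi_j$ be the law of $X_{n-1}(j)$ given $y_{1:n-1}(j)$, and set
$$\psi_j(x)=\int f_0(x,x')g_0(x',y_n(j))\,dx',\qquad q_j(x,dx')=\frac{f_0(x,x')g_0(x',y_n(j))\,dx'}{\psi_j(x)}.$$
Write $\xi_j=\log\psi_j-\pi_j(\log\psi_j)$ for the centred log-weight.

**(A2)** There are constants $0<b,B<\infty$ such that, almost surely, $|\xi_j|\le B$ and $\pi_j(\xi_j^2)\ge b$.

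The lower bound says that $y_n(j)$ is informative about $X_{n-1}(j)$. The assumption holds, for example, for finite alphabets when $f_0,g_0>0$ and no $\psi_j$ is constant. Define
$$\Lambda_j(\theta)=\log\pi_j(e^{\theta\xi_j}),\qquad \pi_j^\theta(dx)=e^{\theta\xi_j(x)-\Lambda_j(\theta)}\pi_j(dx),$$
and, averaging over the data,
$$\Lambda(\theta)=\mathbb E[\Lambda_1(\theta)],\qquad I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta),\qquad\sigma^2=\Lambda''(0).$$
Then $\pi_j^1$ is the one-step smoother and $\pi_j^1q_j$ is the exact filter at time $n$. The law $\pi_j^0q_j$ uses $y_n(j)$ to move the state, but not to reweight its past.

### 2.2 Time-Step $n$

**(A3)** Given the data, the $NM$ input vectors are independent with law $\pi_1\otimes\cdots\otimes\pi_d$. The proposals are the kernels $q_j$.

At space-step $j$, a particle with inherited vector $x_{n-1}$ draws its new coordinate from $q_j(x_{n-1}(j),\cdot)$ and receives the weight $\psi_j(x_{n-1}(j))$. The $M$ particles of the island are then resampled multinomially, together with their inherited vectors. The weight $\mathbf G^i$ of island $i$ is the product over $j$ of its average weights, and $N^{-1}\sum_i\mathbf G^i$ estimates $p(y_n|y_{1:n-1})$. Finally the islands are resampled in proportion to $\mathbf G^i$, which gives the output $\check x_n^{i,l}$, $i\le N$, $l\le M$.

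Consider one island, with input vectors $X^1,\dots,X^M$. *Family* $a$ consists of the particles that carry $X^a$. Let $K_j^a$ be its size after step $j$, and put $\xi_j^a=\xi_j(X^a(j))$. Starting from $K_0^a=1$ and $Z_0=0$, set
$$Z_j-Z_{j-1}=\log\Big(\frac1M\sum_aK_{j-1}^ae^{\xi_j^a}\Big),\qquad \mu_j^a=K_{j-1}^a\,e^{\xi_j^a-(Z_j-Z_{j-1})}.$$
Then $K_j^{1:M}$ is multinomial with total $M$ and means $\mu_j^{1:M}$. We continue this recursion for all $j\ge1$. The island weight satisfies
$$\log\mathbf G=\sum_{j=1}^d\pi_j(\log\psi_j)+Z_d .$$
We call $Z_d$ the *gain*. Its mean is $0$ when $M=1$, and would be $d\Lambda(1)$ if $\mathbf G$ were exact. Let $\mathcal N_j$ be the number of living families, let $\zeta=\min\{j:\mathcal N_j=1\}$, and write throughout
$$L=\log M .$$

### 2.3 Remarks

Assumption (A3) isolates the error made in one sweep. At time 1 the locally optimal proposals give equal weights. If these equal weights are not resampled, then (A3) holds exactly at $n=2$.

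Let $\mathcal F_j$ be generated by all the data and by $X^a(i),K_i^a$ for $i\le j$, $a\le M$. By concavity of the logarithm, $Z$ is a submartingale. Its increments are bounded by $B$, and its compensator $A$ is constant after $\zeta$.

Define the *position* of family $a$ by $U_j^a=\log K_j^a+Z_j$. A living family satisfies $Z_j\le U_j^a\le Z_j+L$ and
$$U_j^a-U_{j-1}^a=\xi_j^a+\log(K_j^a/\mu_j^a).$$
For $0<\theta\le1$, Jensen's inequality gives
$$\mathbb E\big[e^{\theta U_j^a}\,\big|\,\mathcal F_{j-1},X^{1:M}(j)\big]\le e^{\theta(U_{j-1}^a+\xi_j^a)}.\tag{1}$$

## 3 Theoretical Results

### 3.1 The Limiting Profile

Put $v_1=\Lambda(1)$ and define the increasing function $\omega$ on $(0,v_1]$ by
$$\omega\big(\Lambda(\theta)/\theta\big)=\Lambda'(\theta),\qquad0<\theta\le1 .$$
Our limits are described by the equation
$$(\omega(v)-v)\,\tau(v)=1+\int_v^{\omega(v)}\tau(s)\,ds\quad(0<v\le v_1),\qquad\tau=0\ \text{ on }(v_1,\infty),\tag{2}$$
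and by the functions $z$ and $\vartheta$ given by
$$z(u)=\int_0^{v_1}\min\{u,\tau(v)\}\,dv,\qquad\Lambda'(\vartheta(u))=z'(u),\qquad u\ge0 .$$
Let $u_0=1/I(1)$, and let $\theta_*\in(0,1)$ solve $\Lambda'(\theta_*)=\Lambda(1)$. The next result is proved in Appendix A.

**Proposition 3.1.** *Assume (A1–2). Equation (2) has a unique solution with $v\tau(v)$ bounded. It is continuous and strictly decreasing on $(0,v_1]$, with $\tau(v_1)=u_0$ and*
$$\lim_{v\to0}v\tau(v)=\frac1{1-\log2}.$$
*The function $\vartheta$ is continuous, equals $\theta_*$ on $[0,u_0]$, and is strictly decreasing afterwards. Moreover,*
$$\vartheta(u)\sim\frac1{(1-\log2)\,\sigma^2u}\quad(u\to\infty),\qquad\int_0^\infty I(\vartheta(u))\,du=1.\tag{3}$$

**Remark 3.1.** For small $v$ we have $\omega(v)\sim2v$ in every model. Substituting $\omega(v)=2v$ and $\tau(v)=\rho/v$ in (2) gives $\rho=1+\rho\log2$. This is the origin of the constant.

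### 3.2 The Normalizing Constant

The following theorem is proved in Appendices B–E.

**Theorem 3.1.** *Assume (A1–3) and let $M\to\infty$.*

1. *For each $u\ge0$, $Z_{\lfloor uL\rfloor}/L\to z(u)$ in probability.*
2. *If $d/L\to\infty$, then*
$$\mathbb E[Z_d]\sim\frac{L\,\log\min\{d/L,\,L\}}{1-\log2}.$$
3. $\mathbb E[\zeta]=o(L^2\log L)$.

**Remark 3.2.** Part 1 covers $M$ exponential in $d$, and part 2 covers all smaller diverging $M$. For $M=d^p$ the expected gain is asymptotic to $p\log d\log\log d/(1-\log2)$.

**Remark 3.3.** Suppose instead that the same particles were resampled only at the end of the sweep. The gain would then be within $L$ of the maximum of $M$ independent random walks. By standard moderate deviation estimates its mean would be asymptotic to $\sigma\sqrt{2dL}$, which is of larger order whenever $d/L\to\infty$. In this setting, resampling along space loses almost all of the available gain.

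### 3.3 The Filter

Let $\hat\pi_j$ be the conditional expectation, given the data, of the STPF estimate $(NM)^{-1}\sum_{i,l}\delta_{\check x_n^{i,l}(j)}$ of the $j$-th marginal of the filter.

**Theorem 3.2.** *Assume (A1–3). Fix $N\ge1$ and $u>0$, and let $M\to\infty$ with $d/L\to\infty$.*

1. *We have*
$$\frac1L\sum_{j\le uL}\mathbb E\,\big\|\hat\pi_j-\pi_j^{\vartheta(j/L)}q_j\big\|_{tv}\to0 .$$
2. *If $V$ is the number of distinct vectors among the $\check x_n^{i,l}(1:\lfloor uL\rfloor)$, then $\log V/L\to0$ in probability.*

*Proof.* Fix $\epsilon>0$. By (3) we can choose $\bar u>2u$ with $\int_0^{\bar u}I(\vartheta)>1-\epsilon^2$. Put $t=\lfloor\bar uL\rfloor$, which is eventually at most $d$, and $\theta_j=\vartheta(j/L)$. Let $\varphi_j$ be functions, possibly depending on the data, with $|\varphi_j|\le1$, $\pi_j^{\theta_j}(\varphi_j)=0$, and $\varphi_j=0$ for $j>uL$. Set
$$W^a=\prod_{j\le t}\exp\big\{\theta_j(U_j^a-U_{j-1}^a)-\Lambda_j(\theta_j)+\epsilon\varphi_j(X^a(j))\big\}$$
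if family $a$ is alive at step $t$, and $W^a=0$ otherwise. By (1) and Hoeffding's lemma, $\mathbb E[\sum_aW^a]\le Me^{\epsilon^2uL/2}$.

Summation by parts gives
$$\sum_{j\le t}\theta_j(\log K_j^a-\log K_{j-1}^a)\ \ge\ Q^a:=\sum_{j\le t}(\theta_{j-1}-\theta_j)\log K_{j-1}^a\ \ge\ 0 .$$
Since $Z$ has bounded increments, the convergence in Theorem 3.1(1) is uniform on $[0,\bar u]$. Another summation by parts and the law of large numbers give, in probability,
$$\frac1L\sum_{j\le t}\big[\theta_j(Z_j-Z_{j-1})-\Lambda_j(\theta_j)\big]\to\int_0^{\bar u}\big[\vartheta z'-\Lambda(\vartheta)\big]=\int_0^{\bar u}I(\vartheta).$$
By Markov's inequality, with probability tending to one we have in all $N$ islands
$$\sum_{a:K_t^a>0}\exp\Big\{Q^a+\epsilon\sum_{j\le uL}\varphi_j(X^a(j))\Big\}\le e^{(1+u)\epsilon^2L}.\tag{4}$$

For part 1, choose an output particle uniformly. Let $\nu_j$ be the law, given the data, of coordinate $j$ of its inherited vector. The weights do not depend on the proposed values, so $\hat\pi_j=\nu_jq_j$. Also $\nu_j\le NM\pi_j$. Let $S_j$ be the set where the density of $\nu_j$ exceeds that of $\pi_j^{\theta_j}$, and take $\varphi_j=\mathbf 1_{S_j}-\pi_j^{\theta_j}(S_j)$. On the event (4), every surviving family has $\sum_j\varphi_j(X^a(j))\le(1+u)\epsilon L$. Taking expectations,
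$$\frac1L\sum_{j\le uL}\mathbb E\,\|\nu_j-\pi_j^{\theta_j}\|_{tv}\le(1+u)\epsilon+o(1).$$
Applying $q_j$ does not increase total variation, and $\epsilon$ is arbitrary.

For part 2 we may assume $u>u_0$. Take $\varphi_j=0$. By (4), at most $e^{(1+u)\epsilon^2L}$ families survive in each island, and each has $Q^a\le(1+u)\epsilon^2L$. Since $\vartheta(u)>\vartheta(2u)$, each of them has $\log K_j^a\le C_u\epsilon^2L$ at some step $j\in[uL,t]$, where $C_u$ does not depend on $\epsilon$. All later members of the family copy their first $\lfloor uL\rfloor$ coordinates from these $K_j^a$ particles. Hence $V\le Ne^{(1+u+C_u)\epsilon^2L}$. ∎

**Remark 3.4.** The equation $\Lambda'(\theta_*)=\Lambda(1)$ is equivalent to
$$\mathbb E\,\mathrm{KL}(\pi_j^{\theta_*}\,\|\,\pi_j^0)=\mathbb E\,\mathrm{KL}(\pi_j^{\theta_*}\,\|\,\pi_j^1).$$
So $\theta_*$ is Chernoff's point [5] between the old filter and the smoother. The proof shows why the correction stops there. The eventual survivors are not the early leaders, but families that stayed small and only just kept pace with $Z$.

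**Remark 3.5.** For $N=1$, selection has ended before step $j$ on the event $\{\zeta<j\}$. Hence $\mathbb E\|\hat\pi_j-\pi_j^0q_j\|_{tv}\le\mathbb P(\zeta\ge j)$. By Theorem 3.1(3), coordinates beyond $L^2\log L$ asymptotically receive no reweighting.

### 3.4 The Global Filter

In the i.i.d. model of [1], the island weights have log-normal limits when $M$ is proportional to $d$. With memory they behave differently.

**Proposition 3.2.** *Assume (A1–3). Fix $N$ and let $M\to\infty$ with $L\log L=o(\sqrt d)$. Then the gains of the $N$ islands, divided by $\sigma\sqrt d$, converge in law to independent standard normal variables. In particular, $\max_i\mathbf G^i/\sum_i\mathbf G^i\to1$ in probability.*

*Proof.* Let $t=\lceil L^2\log L\rceil=o(d)$. By Theorem 3.1, $\mathbb P(\zeta>t)\to0$ and $\mathbb E|Z_t|\le\mathbb E[Z_t]+2B\sqrt t=o(\sqrt d)$. On $\{\zeta\le t\}$, $Z_d-Z_t$ is the sum of the $\xi_j^a$, $t<j\le d$, for an $\mathcal F_t$-measurable index $a$. Given the data and the first $t$ steps, these terms are centred, bounded, and independent across steps and islands. Their total variance in each island is asymptotic to $\sigma^2d$. The central limit theorem completes the proof. ∎

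## 4 An Example

Let $S_k$ be independent uniform signs and take the scalar state to be the four-valued variable $(S_{k-1},S_k)$. Let $Y_k$ equal $S_{k-1}$ with probability $0.9$, and $-S_{k-1}$ otherwise. Then $\xi_j=\beta\,y_n(j)S_{n-1}(j)$ with $\beta=\log3$, and $\Lambda(\theta)=\log\cosh(\beta\theta)$.

The exact filter gives probability $0.9$ to the event $S_{n-1}(j)=y_n(j)$. By Theorem 3.2, the mean STPF estimate of this probability follows, in the averaged sense stated there, the curve
$$\frac{1+\tanh(\beta\vartheta(u))}2=\frac12+\frac{z'(u)}{2\log3},\qquad u=\frac j{\log M}.$$
Here $u_0=(0.8\log3-\log\frac53)^{-1}\approx2.72$. On the first $u_0\log M$ coordinates the limit is
$$\frac12+\frac{\log(5/3)}{2\log3}\approx0.73,$$
and afterwards it decreases to $0.5$. Raising $M$ from $d$ to $d^2$ stretches this curve by a factor of two and leaves its height unchanged.

## 5 Summary

For one sweep of the STPF under (A1–3), we have found the gain in log-likelihood to first order and the profile of the bias along the sweep. Our assumptions exclude unbounded log-weights, and hence linear Gaussian models. They also exclude other proposals, spatial interaction, and the MCMC variant in [1].

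The behaviour over several time-steps remains open. By Theorem 3.2(2), the sweep leaves little diversity in the coordinates it has just corrected. This suggests that the next sweep spends its particles further along, so that the corrected window travels through the coordinates. We have not proved this.

## A Proof of Proposition 3.1

In the appendices, $c$ and $C$ denote positive constants that depend only on $b$ and $B$ and may change from line to line. By (A2), $c\le\Lambda_j''\le C$ on $[0,2]$. Hence $\Lambda(\theta)/\theta$, $\Lambda'(\theta)$ and their difference $I(\theta)/\theta$ are all of order $\theta$. The derivative of $\Lambda(\theta)/\theta$ is $I(\theta)/\theta^2$, which is of order one. Therefore
$$c\le\omega'\le C,\qquad cv\le\omega(v)-v\le Cv .$$

Put $\chi(v)=v/(\omega(v)-v)$. In terms of $\rho(v)=v\tau(v)$, equation (2) reads
$$\rho=\chi+\mathcal R\rho,\qquad\mathcal R\rho(v)=\chi(v)\int_v^{\omega(v)\wedge v_1}\rho(s)\,\frac{ds}s.\tag{5}$$
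The positive operator $\mathcal R$ has supremum norm at most $\kappa:=\sup\chi\log(1+1/\chi)<1$. So there is a unique bounded solution, and it is positive and locally Lipschitz. Clearly $\tau(v_1)=u_0$.

As $v\to0$ we have $\chi\to1$ and $\mathcal R1\to\log2$. Thus $\limsup\rho\le1+\log2\,\limsup\rho$ and $\liminf\rho\ge1+\log2\,\liminf\rho$, which gives the limit of $v\tau(v)$.

Differentiating (2) gives, almost everywhere,
$$(\omega(v)-v)\,\tau'(v)=\omega'(v)\,[\tau(\omega(v))-\tau(v)].\tag{6}$$
Suppose that $\tau$ is strictly decreasing on $[\bar v,v_1]$, which is vacuous for $\bar v=v_1$. Then the right side of (6) is negative near $\bar v$, so the interval extends to the left. Hence $\tau$ is strictly decreasing on $(0,v_1]$. It follows that $z'=v_1$ on $[0,u_0]$ and $z'=\tau^{-1}$ on $[u_0,\infty)$. This gives all the claims about $\vartheta$ except the integral.

For the integral, (6) and $I'(\theta)=\theta\Lambda''(\theta)$ give
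$$\frac d{d\theta}\Big[I(\theta)\,\tau\big(\Lambda(\theta)/\theta\big)\Big]=I'(\theta)\,\tau(\Lambda'(\theta)).$$
The bracket tends to $0$ as $\theta\to0$ and equals $1$ at $\theta=1$. For $\theta\ne\theta_*$, the number $\tau(\Lambda'(\theta))$ is the length of $\{u:\vartheta(u)>\theta\}$. Integration over $\theta\in(0,1)$ proves (3). ∎

## B Two Estimates for the Families

### B.1 Further Notation

Fix a sufficiently small $\alpha>0$ and let $M$ be large. Constants $C_\alpha$ may also depend on $\alpha$. *With high probability* means with probability $1-\mathcal O(L^{-2})$. Put $J=\lfloor L^4\rfloor$, and let $\Theta$ be the set of integer powers of $1+\alpha$ in $[L^{-2},2]$.

Whenever a slope $v\in[1/L,v_1]$ is given, $\theta$ and $w$ are defined by $v=\Lambda(\theta)/\theta$ and $w=\omega(v)=\Lambda'(\theta)$. Thus $I(\theta)=\theta(w-v)$.

By Hoeffding's inequality, a union bound and the arithmetic-geometric mean inequality, the following hold with high probability for all $\eta\in\Theta$ and $0\le r\le t\le J$:
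$$\begin{aligned}\Big|\sum_{r<j\le t}(\Lambda_j(\eta)-\Lambda(\eta))\Big|&\le\alpha^2\eta^2(t-r)+C_\alpha\log L,\\ \Big|\sum_{r<j\le t}(\Lambda_j'(\eta)-\Lambda'(\eta))\Big|&\le\alpha^2\eta\,(t-r)+C_\alpha\log L.\end{aligned}\tag{7}$$

By Bernstein's inequality, $|K_j^a-\mu_j^a|\le L\sqrt{\mu_j^a}+L^2$ except with conditional probability $2e^{-L^2/4}$. Also $\mu_j^a\ge e^{-2B}K_{j-1}^a$. So with high probability, for all $a\le M$ and $j\le J$,
$$U_j^a\le U_{j-1}^a+C\log L,\tag{8}$$
$$|U_j^a-U_{j-1}^a-\xi_j^a|\le CL^{-5}\quad\text{whenever }K_{j-1}^a\ge L^{12}.\tag{9}$$
The errors in (9) add up to less than $1$ over $J$ steps.

### B.2 Reaching the Top Requires Many Families

For an integer $0\le x\le L$, let $\mathcal C(r,x)=\{a:x\le\log K_r^a<x+1\}$.

**Lemma B.1.** *With high probability the following holds for all $v\in[1/L,v_1]$, all $0\le r\le t\le J$ and all $x$. If $\sum_{a\in\mathcal C(r,x)}K_t^a\ge M/L^6$, then*
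$$\log|\mathcal C(r,x)|\ge(1-2\alpha)\,\theta\,\big[(L+Z_t-vt)-(x+Z_r-vr)\big]-C_\alpha\log L .$$

*Proof.* By (1), Markov's inequality and a union bound, with high probability
$$\sum_{a\in\mathcal C(r,x)}e^{\eta U_t^a}\le L^{13}\,|\mathcal C(r,x)|\,\exp\Big\{\eta(x+1+Z_r)+\sum_{r<j\le t}\Lambda_j(\eta)\Big\}$$
for all $r,t,x$ and all $\eta\in\Theta\cap(0,1]$. Since $k\mapsto k^\eta$ is subadditive, the left side is at least $e^{\eta Z_t}(M/L^6)^\eta$.

Choose $\eta$ between $\theta/(1+\alpha)^2$ and $\theta/(1+\alpha)$. Then $\Lambda(\eta)/\eta\le v-c\alpha\theta$, so (7) gives $\sum_{r<j\le t}\Lambda_j(\eta)\le\eta v(t-r)+C_\alpha\log L$. Take logarithms and use $\eta\ge(1-2\alpha)\theta$. If the bracket in the statement is negative, the claim is trivial. ∎

### B.3 Many Families Can Follow a Line

**Lemma B.2.** *With high probability the following holds for all $v\in[1/L,v_1]$, all $0\le r\le t\le J$ and all integers $0\le x\le L$. Put $h(j)=x+Z_r+w(j-r)$. Suppose that $Z_j\le h(j)+1$ for $r\le j\le t$, and that at least*
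$$\exp\{(1+C\alpha)I(\theta)(t-r)+C_\alpha\log L\}$$
*families have $\log K_r^a\ge x$. Then $Z_t+L\ge h(t)-C_\alpha\log L$.*

*Proof.* Let $s=\lceil C_\alpha'\log L\rceil$, with $C_\alpha'$ chosen in Step 3. If $t-r\le s$, the conclusion follows from $x\le L$ and the bound on the increments of $Z$. So assume $R:=t-r-s>0$.

*Step 1: making some families large.* Under $\pi_j^1$, the variable $\xi_j$ is bounded, with mean $\Lambda_j'(1)$ and variance at least $c$. Also $\pi_j\ge e^{-2B}\pi_j^1$. Hence there is $c_0>0$ with $\pi_j(\xi_j\ge\Lambda_j'(1)+2c_0)\ge c$. Call a living family *lucky* at step $j$ if
$$\xi_j^a\ge\Lambda_j'(1)+2c_0\qquad\text{and}\qquad K_j^a\ge e^{-c_0}\mu_j^a .$$

Given $\mathcal F_{j-1}$, the first events are independent across families. Given also $X^{1:M}(j)$, the second events have probability at least $c$, by the Paley–Zygmund inequality and $\mu_j^a\ge e^{-2B}$. They are pairwise negatively correlated, because one multinomial count is stochastically decreasing in another. By two applications of Chebyshev's inequality, any $\mathcal F_{j-1}$-measurable set of $k$ living families contains at least $c_1k$ lucky ones, except with probability $C/k$.

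Apply this $s$ times, starting from the $k$ families with $\log K_r^a\ge x$. With high probability, for all $r$ and $x$ with $c_1^sk\ge L^{10}$, at least $c_1^sk$ of them are lucky at every step up to $r'=r+s$. By (7) and $w\le\Lambda'(1)$, these families satisfy
$$U_{r'}^a\ge h(r')+c_0s/2-C_\alpha\log L.\tag{10}$$

*Step 2: following the line.* Choose $\eta\in\Theta$ between $(1+\alpha)\theta$ and $(1+\alpha)^2\theta$. Put
$$m_i^a=\sum_{r'<j\le r'+i}(\xi_j^a-\Lambda_j'(\eta)),\qquad\mathcal E^a=\Big\{\min_{i\le R}m_i^a>-1,\ \ m_R^a\le C\sqrt{R\log L}\Big\}.$$
If the coordinates are drawn from the tilted laws $\pi_j^\eta$, then $m^a$ is a martingale with increments bounded by $2B$. By optional stopping it stays above $-1$ with probability at least $1/(1+2BR)$. By Hoeffding's inequality the second condition fails with probability at most $L^{-10}$. So $\mathcal E^a$ has tilted probability at least $L^{-5}$.

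Undoing the tilt and using (7), we obtain
$$\begin{aligned}\mathbb P(\mathcal E^a|\mathcal F_{r'})&\ge L^{-5}\exp\Big\{-\sum_{r'<j\le t}\big(\eta\Lambda_j'(\eta)-\Lambda_j(\eta)\big)-C\eta\sqrt{R\log L}\Big\}\\&\ge\exp\{-(1+C\alpha)I(\theta)R-C_\alpha\log L\}.\end{aligned}$$
The events $\mathcal E^a$ are independent given $\mathcal F_{r'}$. With a large enough constant $C_\alpha$ in the statement, the conditional expected number of families from Step 1 that realize $\mathcal E^a$ is at least $L$. At least one does so, except with probability $e^{-L}$. This allows a union bound over $r,t,x,\eta$.

*Step 3: survival.* Since $\Lambda'(\eta)\ge w+c\alpha\theta$, (7) shows that such a family has
$$\sum_{r'<i\le j}\xi_i^a\ge w(j-r')-C_\alpha\log L,\qquad r'\le j\le t .$$
The constants here and in (10) do not depend on $s$. Choose $C_\alpha'$ so that $c_0s/2$ exceeds the sum of these two error terms by $14\log L$. Induction on $j$, using (9) and $Z_j\le h(j)+1$, then gives $U_j^a\ge h(j)+13\log L$ and $K_j^a\ge L^{12}$ for $r'\le j\le t$. In particular, $Z_t+L\ge U_t^a\ge h(t)$. ∎

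## C The Renewal Equation for the Particle System

This appendix is deterministic. We work on the event where (8) and Lemmas B.1–B.2 hold. For $v>0$ define
$$H(v)=\max_{0\le t\le J}(Z_t-vt),$$
and let $T(v)$ be the first maximizer. Then $T$ is non-increasing and $H(v)=\int_v^\infty T\ge0$. Lemma B.1 with $r=x=0$ gives
$$L+H(v)\le CL/v\quad(1/L\le v\le v_1),\qquad H(v_1)\le C\alpha L.\tag{11}$$
Put
$$D(v)=L+H(v)-H(\omega(v))=L+\int_v^{\omega(v)}T .$$
Let $v_*=C_\alpha^*\log L/L$. We take $C_\alpha^*$ so large that every error term $C_\alpha\log L$ in the next proof is at most $\alpha\theta L$ when $v\ge v_*$.

**Lemma C.1.** *Let $v\in[v_*,v_1]$ and $D=D(v)$. There is $t\le J$ such that*
$$Z_t-vt\ge H(v)-C\alpha D,\qquad|(w-v)t-D|\le C\alpha D.\tag{12}$$
*Moreover, $\log\mathcal N_{T(v)}\le CvD$.*

*Proof.* The line $\ell(j)=H(w)+wj$ lies above $Z$ on $[0,J]$ and touches it at $T(w)\le T(v)$. Consider a family that is alive at step $T(v)$. It starts at $U_0^a=0\le\ell(0)$, and it is on or above $\ell$ at step $T(w)$. Let $r$ be its first step on or above $\ell$, and let $x=\lfloor\log K_r^a\rfloor$. By (8),
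$$r\le T(w),\qquad\ell(r)-1\le x+Z_r\le\ell(r)+C\log L.\tag{13}$$
There are at most $L^6$ pairs $(r,x)$. So for some pair satisfying (13), the class $\mathcal C(r,x)$ has total size at least $M/L^6$ at step $T(v)$.

Put $\Delta=D-(w-v)r$. Since $(w-v)T(w)\le H(v)-H(w)$, we have $L\le\Delta\le D$. Also $\Delta=L+H(v)-(\ell(r)-vr)$. Hence Lemma B.1 at step $T(v)$ gives
$$\log|\mathcal C(r,x)|\ge(1-3\alpha)\,\theta\Delta .$$

Now let
$$t=r+\Big\lfloor\frac{(1-C'\alpha)\Delta}{w-v}\Big\rfloor .$$
This satisfies the second bound in (12), and $t\le D/(w-v)\le CL^3\le J$ by (11). Because $I(\theta)=\theta(w-v)$, Lemma B.2 applies to $(r,x,t)$ if $C'$ is large enough. It gives $Z_t+L\ge\ell(t)-\alpha L$. Therefore
$$Z_t-vt\ge H(w)+(w-v)t-L-\alpha L\ge H(v)-C\alpha D .$$

For the last claim, take $r=T(w)$, $x=0$ and $t=r+\lceil2D/(w-v)\rceil\le J$. If $\log\mathcal N_r>CvD$ with $C$ large, Lemma B.2 gives
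$$H(v)+vt+L\ge Z_t+L\ge\ell(t)-\alpha L .$$
This implies $D\ge2D-\alpha L$, which is false. Since $\mathcal N_{T(v)}\le\mathcal N_r$, the proof is complete. ∎

**Lemma C.2.** *Let $\delta=\sqrt\alpha$. There is $C_1\ge1$, depending only on $b$ and $B$, such that for $v\in[2v_*,v_1]$,*
$$T(v)\le\frac{C_1L}v,\qquad\log\mathcal N_{T(v)}\le CvL,\qquad\Big|\frac{H(v)}L-\int_v^{v_1}\tau\Big|\le C\delta\Big(1+\log\frac{v_1}v\Big).$$
*If also $v\le(1-\delta)v_1$, then $|T(v)/L-\tau(v)|\le C\delta/v$.*

*Proof.* Let $v\in[v_*,v_1]$ and $|s-v|<v$. Since $H(s)\ge Z_t-st$, (12) gives
$$H(s)\ge H(v)+\frac{v-s}{\omega(v)-v}D(v)-C\alpha D(v).$$

Take $s=(1+\delta)v\le v_1$. Then
$$\delta v\,T(s)\le H(v)-H(s)\le(1+C\delta)\frac{\delta v\,D(v)}{\omega(v)-v}.$$
Since $D(v)\le D(s)+H(v)-H(s)$, this also gives $D(v)\le(1+C\delta)D(s)$. Hence
$$(\omega(s)-s)\,T(s)\le(1+C\delta)D(s),\qquad s\in[2v_*,v_1].\tag{14}$$

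Next take $s=(1-\delta)v$. Then
$$\delta v\,T(s)\ge H(s)-H(v)\ge(1-C\delta)\frac{\delta v\,D(v)}{\omega(v)-v},$$
and $D(v)\ge D(s)-\delta v\,T(s)$. Hence
$$(\omega(s)-s)\,T(s)\ge(1-C\delta)D(s),\qquad s\in[2v_*,(1-\delta)v_1].\tag{15}$$

Put $\rho_M(s)=sT(s)/L$. By (11), $\chi D/L=\chi+\mathcal R\rho_M+\mathcal O(\alpha)$, with $\mathcal R$ as in (5). This operator has norm at most $\kappa<1$, and $\mathcal R\rho_M(s)$ involves only arguments in $[s,v_1]$. So (14) gives $\rho_M\le C_1$ on $[2v_*,v_1]$. It follows that $D\le CL$ there, and Lemma C.1 gives the bound on $\mathcal N_{T(v)}$.

Let $e$ be the supremum of $|\rho_M-\rho|$ over $[2v_*,(1-\delta)v_1]$. The remaining interval $[(1-\delta)v_1,v_1]$ contributes $\mathcal O(\delta)$ to $\mathcal R|\rho_M-\rho|$. Thus (5), (14) and (15) give $e\le C\delta+\kappa e$, which is the last claim. Integrating it and using (11) gives the estimate for $H$. ∎

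## D The Last Families

Appendix C follows the sweep for about $L^2/\log L$ steps, after which at most a power of $L$ families remain. The next lemma controls the rest of the sweep.

**Lemma D.1.** *Let $\gamma>0$ be sufficiently small, and let $M$ be large in terms of $\gamma$. For any step $s$, put $\lambda=\log(L\mathcal N_s)$. Then*
$$\bar\zeta:=\mathbb E[(\zeta-s)^+|\mathcal F_s]\le C\gamma^2L^2\lambda,\qquad\bar A:=\mathbb E[A_\infty-A_s|\mathcal F_s]\le C\gamma L\lambda .$$

*Proof.* All expectations below are conditional on $\mathcal F_s$.

*Step 1: a supermartingale.* Let $\phi(k)=(\log k+2B+1)^{1/2}$ for $k\ge e^{-2B}$, and extend $\phi$ linearly to $\phi(0)=0$. This function is concave. Put $\Sigma_j=\sum_a\phi(K_j^a)$.

For a living family let $\varepsilon=\xi_{j+1}^a-(Z_{j+1}-Z_j)$, so that $|\varepsilon|\le2B$. Jensen's inequality and Taylor's formula give
$$\mathbb E[\phi(K_{j+1}^a)|\mathcal F_j]\le\mathbb E\big[(\phi(K_j^a)^2+\varepsilon)^{1/2}\big|\mathcal F_j\big]\le\phi(K_j^a)+\frac{\mathbb E[\varepsilon|\mathcal F_j]}{2\phi(K_j^a)}-\frac{c\,\mathbb E[\varepsilon^2|\mathcal F_j]}{\phi(K_j^a)^3}.$$
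Here $\mathbb E[\varepsilon|\mathcal F_j]\le0$. If $K_j^a\le M/2$, the derivative of $\varepsilon$ with respect to $\xi_{j+1}^a$ is at least $e^{-2B}/2$, so $\mathbb E[\varepsilon^2|\mathcal F_j]\ge c$. Thus
$$\mathbb E[\Sigma_{j+1}-\Sigma_j|\mathcal F_j]\le-c\sum_{a:\,0<K_j^a\le M/2}\phi(K_j^a)^{-3}.\tag{16}$$
Before $\zeta$, the right side is at most $-cL^{-3/2}$. So from any stopping time $j$, the expected remaining time until $\zeta$ is at most $CL^{3/2}\Sigma_j$. In particular $\bar\zeta<\infty$.

*Step 2: gain in terms of time.* For $0<\theta\le1$, the quantity $\theta^{-1}\log\sum_ae^{\theta U_j^a}$ lies between $Z_j+L$ and $Z_j+L+\theta^{-1}\log\mathcal N_j$. By (1) and Jensen's inequality, its drift is at most $C\theta$. Optional stopping with $\theta=1/(\gamma L)$ gives
$$\bar A\le\gamma L\lambda+\frac{C\bar\zeta}{\gamma L}.\tag{17}$$

*Step 3: crowded steps.* Let $R=\lceil\gamma^3L^2\rceil$. Consider the partial sums of the $\xi^a$ over $R$ consecutive steps. By (A2) and the invariance principle, they stay above $-\gamma L/4$ and end above $2L$ with probability at least some $p(\gamma)>0$, uniformly in the data. Choose $k=k(\gamma)$ so that, among $k$ families, at least one does this with probability $3/4$ or more.

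Call $j$ *crowded* if at least $k$ families have $\log K_j^a\ge\gamma L$. At a crowded step, with conditional probability at least $1/2$, one of these families has such a path and (9) holds throughout the window. On this event
$$\max_{0\le i\le R}(Z_{j+i}-Z_j)\ge\gamma L/2 .$$
Indeed, otherwise the family would stay larger than $L^{12}$ and would end with more than $M$ members.

Doob's inequality for the martingale $Z-A$ now gives, at crowded steps,
$$\mathbb E[A_{j+R}-A_j|\mathcal F_j]\ge\gamma L/4-C\sqrt R\ge\gamma L/8 .$$
Summing over $j\ge s$, the expected number of crowded steps is at most $8R\bar A/(\gamma L)\le C\gamma^2L\bar A$.

*Step 4: the other steps.* Suppose that $j$ is not crowded and $\Sigma_j>4k\sqrt L$. Then families with $\log K_j^a<\gamma L$ contribute at least half of $\Sigma_j$. By (16), $\log\Sigma_j$ has drift at most $-c/(\gamma L)^2$ at such a step. It is a non-negative supermartingale that starts below $\lambda$. So the expected number of such steps is at most $C\gamma^2L^2\lambda$.

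Once $\Sigma_j\le4k\sqrt L$, Step 1 bounds the expected remaining time by $CkL^2$. Altogether,
$$\bar\zeta\le C\gamma^2L\bar A+C\gamma^2L^2\lambda+CkL^2 .$$
For large $M$ we have $k\le\gamma^2\log L\le\gamma^2\lambda$. Substitute (17) and absorb the resulting term $C\gamma\bar\zeta$ into the left side. This bounds $\bar\zeta$, and (17) then bounds $\bar A$. ∎

## E Proof of Theorem 3.1

*Part 1.* Let $u>u_0$ and $v=z'(u)<v_1$, so that $\tau(v)=u$. Since $\alpha$ is arbitrary, Lemma C.2 gives, in probability,
$$\frac{T(v)}L\to u,\qquad\frac{Z_{T(v)}}L=\frac{H(v)+vT(v)}L\to\int_v^{v_1}\tau+vu=z(u).$$
The increments of $Z$ are bounded, so the claim follows for $u>u_0$, and by continuity for $u=u_0$.

Now let $u<u_0$. The process $\exp\{Z_t-\sum_{j\le t}\Lambda_j(1)\}$ is a martingale. By Markov's inequality and the law of large numbers, up to errors that are $o(L)$ in probability,
$$Z_{\lfloor uL\rfloor}\le uv_1L,\qquad Z_{\lfloor u_0L\rfloor}-Z_{\lfloor uL\rfloor}\le(u_0-u)v_1L .$$
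Since $z(u_0)=u_0v_1$, both bounds are asymptotically attained.

*Parts 2 and 3.* Fix $\alpha$. Put $t_*=\lfloor L/(2v_*)\rfloor$, which is of order $L^2/\log L$, and $t=\min\{d,t_*\}$. By Lemma C.2, with high probability $T(C_1L/t)\le t$, and so
$$H(C_1L/t)\le\max_{j\le t}Z_j\le H(L/t)+L .$$
The exceptional event contributes $\mathcal O(1)$ to the expected maximum, because $|Z_j|\le BL^2$ for $j\le t$. By Doob's inequality,
$$0\le\mathbb E\big[\max_{j\le t}Z_j\big]-\mathbb E[Z_t]\le C\sqrt t\le CL .$$
Lemma C.2 and Proposition 3.1 therefore give
$$\mathbb E[Z_t]=\Big(\frac1{1-\log2}+\mathcal O(\sqrt\alpha)+o(1)\Big)L\log(t/L).\tag{18}$$
Here $\log(t/L)\sim\log\min\{d/L,L\}$.

It remains to control the steps after $t_*$. Lemma C.2 with $v=C_1L/t_*$ shows that $\log\mathcal N_{t_*}\le C_\alpha\log L$ with high probability. Since $\log\mathcal N_{t_*}\le L$ always, we get $\mathbb E[\log(L\mathcal N_{t_*})]\le C_\alpha\log L$. Apply Lemma D.1 at $s=t_*$. As $\gamma$ is arbitrary,
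$$\mathbb E[\zeta]=o(L^2\log L),\qquad\mathbb E[A_\infty-A_{t_*}]=o(L\log L).$$
The first estimate is part 3. The second shows that $0\le\mathbb E[Z_d]-\mathbb E[Z_{t_*}]=o(L\log L)$ uniformly in $d\ge t_*$. Combining this with (18) and letting $\alpha\to0$ proves part 2. ∎

## References

[1] Beskos, A., Crisan, D., Jasra, A., Kamatani, K. & Zhou, Y. (2014). A stable particle filter in high-dimensions. arXiv:1412.3501. Revised version in *Adv. Appl. Probab.* **49** (2017), 24–48.

[2] Bickel, P., Li, B. & Bengtsson, T. (2008). Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections* **3**, 318–329.

[3] Brunet, É., Derrida, B., Mueller, A. H. & Munier, S. (2006). Phenomenological theory giving the full statistics of the position of fluctuating pulled fronts. *Phys. Rev. E* **73**, 056126.

[4] Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

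[5] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

[6] Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613–2626.

[7] Naesseth, C. A., Lindsten, F. & Schön, T. B. (2016). High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162.

[8] Pain, M. (2016). Velocity of the $L$-branching Brownian motion. *Electron. J. Probab.* **21**. arXiv:1510.02683.

[9] Rebeschini, P. & van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* **25**, 2809–2866.

[10] Snyder, C., Bengtsson, T. & Morzfeld, M. (2015). Performance bounds for particle filters using the optimal proposal. *Mon. Weather Rev.* **143**, 4750–4761.

[11] Vergé, C., Dubarry, C., Del Moral, P. & Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* **25**, 243–260.
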